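\documentclass[aip,cha,amsmath,amssymb,preprint]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TE}{\mathrm{TE}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{The finite-vocabulary quoter model: exact asymptotic information flow and a transition to long range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much information flows in the quoter model, where members of a social network copy short passages from one another.
We assume a common finite vocabulary, nonempty posts of bounded length, and a positive probability for everyone to write new content.
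The number of posts $T$ grows on a fixed network.
On every directed graph, for almost every choice of quote probabilities, the mutual information between texts and the cumulative transfer entropy, divided by $\ln T$, converge to limits that we give explicitly.
The rest of the network may be unobserved and may contain cycles.
The range of the flow has a sharp transition.
Suppose that everyone on a connected undirected graph quotes a random neighbor with probability $q$.
For $q<1/2$ the coefficient of $\ln T$ in the mutual information decays exponentially with distance.
For $q>1/2$ every pair shares at least $(z-1)(q-1/2)\ln T$ nats to leading order, where $z$ is the vocabulary size.
The same threshold holds without feedback: the coefficient for the two ends of a one-way chain has a positive limit as the chain grows exactly when $q>1/2$, and we compute that limit.
\end{abstract}

\maketitle

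\begin{quotation}
People who read one another come to share phrases.
The quoter model reduces this process to random copying, so that measures of influence can be tested on texts whose origin is known.
Such tests have lacked a reference value, because the amount of information that the model transmits has not been known.
Here that amount is calculated for long texts made of short posts over a fixed vocabulary.
Chance fluctuations in how often a person uses a phrase are inherited by those who quote that person.
When less than half of what people write is quoted, the inherited fluctuations fade from one person to the next.
When more than half is quoted they are amplified, and given enough time they reach any distance.
\end{quotation}

Information-theoretic measures are now applied to the words that people post online, for example to ask how well a person can be predicted from their contacts~\cite{blm} or which news outlets lead others~\cite{south}.
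Bagrow and Mitchell~\cite{bm} introduced the quoter model as a test bed for such measures.
They asked how topology controls information flow, and whether true interactions can be told from spurious ones.
The model has since been used to study density and community structure~\cite{pond} and adaptive networks~\cite{brink}; Ref.~\onlinecite{mitchell} is a recent review.

These studies rely on simulations and on an approximate analysis of a match-length estimator of cross-entropy.
We know of no calculation of the mutual information or transfer entropy of the model itself.
The difficulty is that the texts are not stationary, that each post depends on the entire past of other texts, and that in a pairwise measurement almost all of those texts are hidden.

Our goal is to calculate these quantities on general networks.
Throughout, the vocabulary is finite and shared, posts are nonempty and bounded in length, everyone sometimes writes new content, and $T\to\infty$ is taken before any limit of the network.
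We show that the flow accumulates at the scale $\ln T$ and find its coefficient, under a condition that holds for all acyclic networks and for almost all weights on any graph (Theorems~\ref{thm:main} and~\ref{thm:spec}).
We then locate a threshold for long-range flow on chains, trees and undirected graphs (Theorems~\ref{thm:tree} and~\ref{thm:range}).

Section~\ref{sec:bg} defines the measures and describes related work, and Sec.~\ref{sec:model} specifies the model.
The general law is proved in Sec.~\ref{sec:analysis} and applied to particular topologies in Sec.~\ref{sec:net}.
Section~\ref{sec:disc} discusses its scope.

\section{Background}\label{sec:bg}

\subsection{Measures of information flow}

Let $Y_i(t)$ be the $t$th post of individual $i\in\V$.
For a nonempty group $S\subseteq\V$, let $\F^S_t$ denote the posts of $S$ up to time $t$, and put $\F_t=\F^\V_t$.
For disjoint groups $S,S'$ and $i\in S$ we study, in nats,
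\[
I_T(S;S')=I(\F^S_T;\F^{S'}_T),\qquad
\TE_T(S'\to i\mid S)=\sum_{t<T}I\big(Y_i(t+1);\F^{S'}_t\mid\F^S_t\big).
\]
The first is the mutual information between complete texts.
The second, for $S=\{i\}$ and $S'=\{j\}$, is the transfer entropy~\cite{schreiber} with unrestricted memory, summed over time.
For $S=\V\setminus\{j\}$ and $S'=\{j\}$ it is the cumulative causation entropy~\cite{sun}.
We write $\II(S;S')=\lim_T I_T(S;S')/\ln T$ when the limit exists.

\subsection{Urns, filters and linear networks}

With one-word posts the quoter model is a system of interacting urns.
The fluctuations of such systems change character when an eigenvalue crosses $1/2$~\cite{janson,aletti}.
Phrase frequencies in a single self-copying string have been studied by stochastic approximation~\cite{farnoud}.
Limit theorems for frequencies do not determine information flow, since conditional expectations are not continuous under weak convergence.
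A complete text could reveal more about hidden individuals than its scaling limit does.

For stationary linear Gaussian networks, transfer entropy can be obtained from Riccati equations~\cite{barnett} and expanded in motifs~\cite{novelli}.
The relation between information and filtering error goes back to Duncan~\cite{duncan}, and unstable eigenvalues appear as information rates in control theory~\cite{elia}.
Our contribution is to prove that a linear filtering problem governs the quoter model, for complete texts and also in the unstable regime.
The change of measure in Sec.~\ref{sec:lower} follows an idea of Goggin~\cite{goggin}.
The threshold on trees is an analogue of the one for broadcasting a bit~\cite{ekps}.

\section{The quoter model}\label{sec:model}

The set $\V$ of individuals is finite.
The matrix $Q=(q_{ij})$ of quote probabilities is nonnegative, has zero diagonal, and satisfies
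\[
\bar q=\max_i\sum_jq_{ij}<1 .
\]
The vocabulary distribution $W$ is positive on $z$ words, with $2\le z<\infty$.
The post length $L$ takes values in $\{1,\dots,\lambda\}$ and has mean $\ell$, and $\Pr(L=\lambda)>0$.

In each step all individuals post, independently given the past.
Individual $i$ draws a length $n$ distributed as $L$.
With probability $q_{ij}$ the post is a uniformly chosen passage of $n$ consecutive words from the text of $j$ so far.
The passage may cross the boundaries between $j$'s posts.
With the remaining probability, or if $j$'s text is too short, the post consists of $n$ independent draws from $W$.

\subsection{Model components}

The vocabulary and the lengths will enter only through the numbers
\[
w_1=z-1,\qquad w_m=(z-1)^2z^{m-2}\quad(m\ge2),\qquad
\theta_m=\frac{\E(L-m+1)_+}{\ell},
\]
for $1\le m\le\lambda$.
Note that $\theta_1=1$ and $0<\theta_m\le1$.

Let $\bar S$ consist of $S$ and everyone whom $S$ quotes directly or through intermediaries.
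The \emph{hidden} individuals are $H=\bar S\setminus S$.
We call $S$ \emph{detecting} if no eigenvector of $Q_{\bar S\bar S}$ whose eigenvalue has real part at least $1/2$ vanishes on $S$.

\begin{lemma}\label{lem:generic}
A union of detecting groups is detecting.
Every group is detecting if the spectral radius $\rho(Q)$ is below $1/2$, in particular on an acyclic graph.
On any directed graph, every group is detecting for Lebesgue-almost every choice of edge weights.
\end{lemma}

\begin{proof}
The eigenvalue equation on $\bar S\cup\bar S'$ restricts to $\bar S$ and to $\bar S'$, which gives the first claim.
The second is immediate.

For the third, allow complex weights and fix a nonempty $J\subseteq H$.
Consider solutions of $Q_{\bar S\bar S}v=\mu v$ with $\mu\neq0$ and $v$ supported exactly on $J$.
If any exist, every member of $J$ has an edge along which it quotes $J$.
So does some member of $\bar S\setminus J$, by the definition of $\bar S$.
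For fixed $(\mu,v)$, these $|J|+1$ equations are nontrivial affine conditions on different rows of $Q$.
Up to scaling $v$, the pair $(\mu,v)$ has only $|J|$ parameters.
The weights admitting a solution therefore lie in a proper algebraic subset, whose real points have measure zero.
\end{proof}

For a detecting group put $A_m=\theta_mQ_{HH}-\frac12\Id$ and $C=Q_{SH}$.
No eigenvector of $A_m$ whose eigenvalue has nonnegative real part lies in $\ker C$.
Under this condition the following facts are standard~\cite{ks}.
The equation
\begin{equation}\label{eq:ric}
A_mP+PA_m^\top+\Id-\theta_mPC^\top CP=0
\end{equation}
has a unique positive semidefinite solution $P_m$.
All eigenvalues of $B_m=A_m-\theta_mP_mC^\top C$ have negative real part.
If $P_m(\tau)$ starts at $0$ and its derivative is the left side of Eq.~\eqref{eq:ric}, then $P_m(\tau)\to P_m$.
For $i\in S$ define
\[
\Phi_i(S)=\frac12\sum_{m=1}^{\lambda}w_m\theta_m\,(CP_mC^\top)_{ii},\qquad
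\Phi(S)=\sum_{i\in S}\Phi_i(S).
\]
Both are zero if $H$ is empty.

\section{Model analysis}\label{sec:analysis}

\begin{theorem}\label{thm:main}
In the model of Sec.~\ref{sec:model}, let $S$ be detecting and $S_0\subseteq S$.
Then
\begin{equation}\label{eq:step}
\lim_{t\to\infty}t\,I\big(Y_{S_0}(t+1);\F_t\mid\F^S_t\big)=\sum_{i\in S_0}\Phi_i(S).
\end{equation}
Let $S'$ be disjoint from $S$.
If $S\cup S'$ is detecting and $i\in S$, then
\begin{equation}\label{eq:te}
\lim_{T\to\infty}\frac{\TE_T(S'\to i\mid S)}{\ln T}=\Phi_i(S)-\Phi_i(S\cup S').
\end{equation}
If $S'$ is detecting, then
\begin{equation}\label{eq:mi}
\II(S;S')=\Phi(S)+\Phi(S')-\Phi(S\cup S').
\end{equation}
\end{theorem}

We first summarize each text by finitely many counts.
We then find how accurately a reader of $S$ can estimate the hidden counts, by constructing an estimator and showing that none is asymptotically better.
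The estimation error gives Eq.~\eqref{eq:step}.

Individuals outside $\bar S$ do not affect Eq.~\eqref{eq:step}, so we delete them while proving it.
We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $K$ for constants that may change between occurrences.

\subsection{Pattern counts}

Choose an orthonormal basis $\varphi_0\equiv1,\varphi_1,\dots,\varphi_{z-1}$ of $L^2(W)$.
A \emph{pattern} of span $m\le\lambda$ is a sequence $\kappa\in\{0,\dots,z-1\}^m$ whose first and last entries are nonzero.
There are $w_m$ such patterns, and for each we write $\theta_\kappa=\theta_m$, $P_\kappa=P_m$, and so on.
For a string $y$ put
\[
U_\kappa(y)=\sum_{r=0}^{|y|-m}\ \prod_{k=1}^m\varphi_{\kappa_k}(y_{r+k}),
\]
and call each summand a \emph{placement}.
For $n\le\lambda$, the constant and the placements of all patterns form an orthonormal basis of $L^2(W^{\otimes n})$.

Let $R_{i\kappa}(t)$ be $U_\kappa$ of the whole text of $i$ after $t$ posts.
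Set
\[
x(t)=\frac{R(t)}{\ell t},\qquad \Gamma(t)=R(t)-R(t-1),\qquad U_{i\kappa}(t)=U_\kappa(Y_i(t)).
\]
Then $x$ is bounded and has increments $O(1/t)$.
From now on $t\ge\lambda$.
The increment $\Gamma_{i\kappa}(t)$ sums the placements ending in post $t$, so it is a function of the last $\lambda$ posts of $i$.

Let $\nu$ be the law of a post of new content.
If all posts are independent with law $\nu$, orthonormality shows that $\Gamma$ and $U$ are centered, that variables with different $(i,\kappa,t)$ are uncorrelated, and that
\begin{equation}\label{eq:cov}
\E\,\Gamma_{i\kappa}^2=\ell,\qquad
\E\,\Gamma_{i\kappa}U_{i\kappa}=\E\,U_{i\kappa}^2=\ell\theta_\kappa .
\end{equation}

In the quoter model, let $f_i(t,y)$ be the density of $Y_i(t+1)$ with respect to $\nu$, given $\F_t$.
It is bounded above, and it is at least $1-\bar q$.
If $j$ has written $n_j(t)$ words, a placement of $\kappa$ in a uniformly chosen passage of $j$ has mean $R_{j\kappa}(t)/n_j(t)+O(1/t)$.
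Expanding the law of the passage in the basis gives, for every history,
\begin{equation}\label{eq:dens}
f_i(t,y)=g^{x(t)}_i(y)+O(\varepsilon(t)),\qquad
g^x_i(y)=1+\sum_\kappa(Qx_\kappa)_i\,U_\kappa(y),
\end{equation}
where
\[
\varepsilon(t)=\frac1t+|x(t)|\max_j\Big|\frac{n_j(t)}{\ell t}-1\Big| .
\]
The signed measure $g_i^x\nu$ has total mass one and length marginal $L$.

\begin{lemma}\label{lem:counts}
There is a polynomial map $F_\kappa(x)=\theta_\kappa Qx_\kappa+\beta_\kappa(x)$, in which $\beta_\kappa$ has no constant or linear terms and involves only patterns shorter than $\kappa$, and an adapted process $\tilde R=R+O(1)$, such that
\begin{equation}\label{eq:rec}
\tilde R(t+1)=\tilde R(t)+\ell F(x(t))+M(t+1)+O(\varepsilon(t)).
\end{equation}
Here $M(t+1)=\Gamma(t+1)+O(|x(t)|+1/t)$ is a bounded martingale difference.
Moreover, for some $c\in(0,1/2]$ and every finite $p$,
\begin{equation}\label{eq:small}
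\|x(t)\|_p=O(t^{-c}),\qquad\|\varepsilon(t)\|_p=O(t^{-1/2-c}).
\end{equation}
\end{lemma}

\begin{proof}
Fix $i$ and $x$.
Let $\mathcal P_x$ be the signed transition operator on lists of $\lambda$ posts that drops the oldest post and appends one with law $g_i^x\nu$.
Then $\mathcal P_x^\lambda\Gamma_{i\kappa}$ is a constant, which we call $\ell F_{i\kappa}(x)$.
Given the lengths, a placement inside one post has mean $(Qx_\kappa)_i$.
These placements contribute $\ell\theta_\kappa(Qx_\kappa)_i$.
The mean of a placement spread over several posts is a product over those posts.
Each factor is $1$ or $(Qx_{\kappa'})_i$ for a shorter pattern $\kappa'$, and the first and last factors are of the second kind.
This gives the form of $F$.

We use the Poisson equation, as is usual in stochastic approximation.
Put $\psi_x=\sum_{r=1}^\lambda(\mathcal P_x^r\Gamma-\ell F(x))$, so that
\[
\mathcal P_x\big(\Gamma-\ell F(x)+\psi_x\big)=\psi_x .
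\]
The function $\psi_x$ is polynomial in $x$.
It vanishes at $x=0$, because every placement ends with a centered factor.
Write $\psi_x(t)$ for its value on the last $\lambda$ posts at time $t$.
By Eq.~\eqref{eq:dens},
\[
\Gamma(t+1)-\ell F(x(t))+\psi_{x(t)}(t+1)-\psi_{x(t)}(t)
\]
has conditional mean $O(\varepsilon(t))$.
Subtract this mean to obtain $M(t+1)$, and put $\tilde R(t)=R(t)+\psi_{x(t)}(t)$.
Equation~\eqref{eq:rec} follows because $x$ has increments $O(1/t)$.

We prove Eq.~\eqref{eq:small} by induction on the span.
Lengths are independent, so $\|\varepsilon(t)\|_p=O(t^{-1/2})$.
By induction,
\[
\tilde R_\kappa(t+1)=(\Id+\theta_\kappa Q/t)\tilde R_\kappa(t)+M_\kappa(t+1)+r(t),
\]
where $\|r(t)\|_p=O(t^{-c'})$ for some $c'>0$ and all $p$.
The product of the matrices from time $s$ to time $t$ has norm $O((t/s)^{\bar q})$.
Burkholder's inequality bounds $\|\tilde R_\kappa(t)\|_p$ by a constant times
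\[
t^{\bar q}+\Big(\sum_{s\le t}(t/s)^{2\bar q}\Big)^{1/2}+\sum_{s\le t}(t/s)^{\bar q}s^{-c'} .
\]
As $\bar q<1$, this is $O(t^{1-c''})$ for some $c''>0$.
The bound on $\varepsilon$ now follows from H\"older's inequality.
\end{proof}

By Eqs.~\eqref{eq:dens} and~\eqref{eq:small}, the joint law of everyone's last $\lambda$ posts tends to a product of copies of $\nu$.
Also,
\begin{equation}\label{eq:obs}
U_\kappa(t+1)=\ell\theta_\kappa Qx_\kappa(t)+M'_\kappa(t+1)+O(\varepsilon(t)),
\end{equation}
where $M'(t+1)=U(t+1)-\E[U(t+1)\mid\F_t]$.
Thus the covariances of $(M,M')$ tend to those of $(\Gamma,U)$ in Eq.~\eqref{eq:cov}.

\subsection{Estimating the hidden counts}

The nonlinear term $\beta$ cannot simply be dropped, because $x(t)$ can be much larger than $t^{-1/2}$.
We include a truncated copy of it in the estimator.

\begin{lemma}\label{lem:upper}
If $S$ is detecting, there is an $\F_t^S$-measurable $\hat R_H(t)$ with $\|R_H(t)-\hat R_H(t)\|_4=O(\sqrt t)$ and
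\[
\frac1{\ell t}\,\E\,(R_{H\kappa}-\hat R_{H\kappa})(R_{H\kappa}-\hat R_{H\kappa})^\top\to P_\kappa
\quad\text{for every }\kappa .
\]
\end{lemma}

\begin{proof}
Let $G_\kappa=P_\kappa C^\top$, and let $\Pi_t$ be the projection onto the Euclidean ball of radius $t^{-c/2}$ about $0$.
Put $\hat x_S=x_S$ and $\hat x_H=\hat R_H/(\ell t)$.
Starting from $\hat R_H(\lambda)=0$, define
\begin{align*}
\hat R_{H\kappa}(t+1)={}&\hat R_{H\kappa}(t)+\ell\theta_\kappa(Q\hat x_\kappa)_H+\ell\beta_{H\kappa}(\Pi_t\hat x)\\
&+G_\kappa\big[U_{S\kappa}(t+1)-\ell\theta_\kappa(Q\hat x_\kappa)_S\big].
\end{align*}
The map $\beta\circ\Pi_t$ has Lipschitz constant $O(t^{-c/2})$.
By Eq.~\eqref{eq:small}, the probability that $\Pi_tx(t)\ne x(t)$ decays faster than any power of $t$.
Equations~\eqref{eq:rec} and~\eqref{eq:obs} show that $e=\tilde R_H-\hat R_H$ satisfies
\begin{gather*}
e_\kappa(t+1)=\Big(\Id+\frac{B_\kappa+\frac12\Id}{t}\Big)e_\kappa(t)+M_{H\kappa}(t+1)-G_\kappa M'_{S\kappa}(t+1)+r_\kappa(t),\\
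\|r(t)\|_4\le K\big(t^{-1-c/2}\|e(t)\|_4+t^{-1/2-c}\big).
\end{gather*}
The product of the matrices from $s$ to $t$ equals $(t/s)^{B_\kappa+\Id/2}(\Id+O(1/s))$.
Its norm is at most $K(t/s)^{1/2-\delta}$ for some $\delta>0$.
The martingale terms therefore contribute $O(\sqrt t)$ to $\|e(t)\|_4$.
The remainders contribute at most
\begin{equation}\label{eq:rem}
K\sqrt t\,\sum_{s<t}(s/t)^\delta s^{-1-c/2}\Big(1+\frac{\|e(s)\|_4}{\sqrt s}\Big).
\end{equation}
Gronwall's inequality gives $\|e(t)\|_4=O(\sqrt t)$, and then Eq.~\eqref{eq:rem} is $o(\sqrt t)$.
So is the contribution of the initial value.

The martingale increments have limiting covariance $\ell(\Id+\theta_\kappa G_\kappa G_\kappa^\top)$.
Hence
\[
\frac{\E\,e_\kappa(t)e_\kappa(t)^\top}{\ell t}\to
\int_0^\infty\exp(\tau B_\kappa)\,(\Id+\theta_\kappa G_\kappa G_\kappa^\top)\,\exp(\tau B_\kappa^\top)\,d\tau .
\]
This integral is $P_\kappa$, since Eq.~\eqref{eq:ric} can be written as $B_\kappa P_\kappa+P_\kappa B_\kappa^\top+\Id+\theta_\kappa G_\kappa G_\kappa^\top=0$.
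\end{proof}

\subsection{Optimality of the estimate}\label{sec:lower}

\begin{lemma}\label{lem:lower}
If $S$ is detecting, then for every pattern $\kappa$ and every $v\in\mathbb R^H$,
\[
\liminf_{t\to\infty}\frac1{\ell t}\,\E\operatorname{Var}\big(v^\top R_{H\kappa}(t)\mid\F^S_t\big)\ge v^\top P_\kappa v .
\]
\end{lemma}

\begin{proof}
\emph{Revealing the distant past.}
Fix $u_0\in(0,1)$ and let $t_0=\lfloor u_0t\rfloor$.
Constants may depend on $u_0$.
Revealing $\F_{t_0}$ can only reduce the expected conditional variance.
Call a history up to $t_0$ \emph{good} if
\[
|x(t_0)|\le t^{-c/2},\qquad\max_j|n_j(t_0)-\ell t_0|\le t^{1/2+c/4}.
\]
Its probability of being good tends to one.
We condition on an arbitrary sequence of good histories, one for each $t$.
We will show that any estimates of $v^\top R_{H\kappa}(t)/\sqrt{\ell t}$ from the later posts of $S$ have mean square error at least $v^\top P_\kappa(\ln(1/u_0))v-o(1)$.
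Letting $u_0\to0$ then proves the lemma.

\emph{A reference law.}
For $t_0\le s\le t$ define a deterministic trajectory by
\[
\bar R(t_0)=R(t_0),\qquad \bar R(s+1)=\bar R(s)+\ell F(\bar x(s)),\qquad\bar x(s)=\frac{\bar R(s)}{\ell s}.
\]
Since $F(0)=0$, Gronwall's inequality gives $\bar x(s)=O(t^{-c/2})$.
For large $t$, each $g_i^{\bar x(s)}$ is thus a positive probability density.
Let $\tilde\E$ denote expectation under the law in which all posts $Y_i(s+1)$ are independent with these densities.
Put
\[
\xi(s)=\frac{R(s)-\bar R(s)}{\sqrt{\ell t}},\qquad
Z(s)=\frac1{\sqrt{\ell t}}\sum_{t_0<r\le s}\big(U(r)-\tilde\E U(r)\big).
\]
The definition of $F$ gives $\tilde\E\,\Gamma(s+1)=\ell F(\bar x(s))+O(1/t)$ for $s\ge t_0+\lambda$.
Up to an error $O(t^{-1/2})$, the pair $(\xi,Z)$ is therefore a normalized sum of bounded, centered, $\lambda$-dependent variables.
Their covariances tend uniformly to those in Eq.~\eqref{eq:cov}.

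By the invariance principle, $(\xi,Z)$ at time $s=\lfloor ut\rfloor$ converges in law to a Brownian motion $(\xi^\infty,Z^\infty)$ on $u\in[u_0,1]$, started at $0$.
The coordinates $Z^\infty_{i\kappa}$ and $\xi^\infty_{i\kappa}-Z^\infty_{i\kappa}$ are all independent, with variance rates $\theta_\kappa$ and $1-\theta_\kappa$.

Apply Skorokhod's representation separately to each individual $i$.
This places the posts of $i$, for all $t$, and the Brownian paths of $i$ on a space $\Omega_i$ where the convergence is almost surely uniform.
Individuals are independent under the reference law, so we may work on the product space $\prod_i\Omega_i$.

\emph{The likelihood ratio.}
The density of the quoter law with respect to the reference law is
\[
\Lambda_t=\prod_{s=t_0}^{t-1}\prod_i(1+\Delta_i(s)),\qquad
1+\Delta_i(s)=\frac{f_i(s,Y_i(s+1))}{g_i^{\bar x(s)}(Y_i(s+1))}.
\]
Under the reference law, $\|\xi(s)\|_p=O(1)$ and $\|\varepsilon(s)\|_p=O(t^{-1/2-c/4})$.
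Also, $g_i^{\bar x(s)}-1$ and $\tilde\E U(s+1)$ are $O(t^{-c/2})$.
Equation~\eqref{eq:dens} gives
\[
\Delta_i(s)=\frac ts\sum_{\kappa'}(Q\xi_{\kappa'}(s))_i\,\big(Z_{i\kappa'}(s+1)-Z_{i\kappa'}(s)\big)+r_i(s),
\]
with $\|r_i(s)\|_p=O(t^{-1/2-c/4})$.
Both $\Delta_i(s)$ and the main term are martingale differences.
So is $r_i(s)$, and $\sum_sr_i(s)\to0$ in $L^2$.

Expand $\ln(1+\Delta)=\Delta-\Delta^2/2+O(|\Delta|^3)$.
Since $\|\Delta_i(s)\|_p=O(t^{-1/2})$, the cubic terms have vanishing sum, and the squares may be replaced by their conditional means.
We obtain $\Lambda_t\to\Lambda$ in probability, where
\[
\ln\Lambda=\sum_{\kappa'}\Big[\int_{u_0}^1\frac{(Q\xi^\infty_{\kappa'})^\top dZ^\infty_{\kappa'}}{u}
-\frac{\theta_{\kappa'}}2\int_{u_0}^1\frac{|Q\xi^\infty_{\kappa'}|^2}{u^2}\,du\Big].
\]
To justify the limit of the stochastic sum, freeze its integrand on a partition of mesh $h$.
The frozen sum converges almost surely.
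Freezing changes both the sum and the integral by $O(\sqrt{h+1/t})$ in $L^2$, because $Z$ is a martingale and $\|\xi(s)-\xi(s')\|_2^2\le K|s-s'|/t$.

\emph{The limiting problem.}
By Girsanov's theorem for linear equations, $\tilde\E\Lambda=1$, and weighting by $\Lambda$ gives $Z^\infty_\kappa$ the drift $\theta_\kappa Q\xi^\infty_\kappa/u$.
Different patterns remain independent.
Put $u=u_0e^\tau$ and $X=\xi^\infty_\kappa/\sqrt u$.
Then
\begin{align*}
dX_H&=(A_\kappa X_H+\theta_\kappa Q_{HS}X_S)\,d\tau+d\mathsf B,\\
dZ^\infty_{S\kappa}/\sqrt{\theta_\kappa u}&=\sqrt{\theta_\kappa}\,(CX_H+Q_{SS}X_S)\,d\tau+d\mathsf B',
\end{align*}
where $\mathsf B,\mathsf B'$ are independent standard Brownian motions, independent also of $\xi^\infty_S-Z^\infty_S$.
By the Kalman--Bucy theorem~\cite{ls}, the law of $v^\top\xi^\infty_{H\kappa}(1)$ given the paths $(\xi_S^\infty,Z_S^\infty)$ is normal, with variance $\sigma^2=v^\top P_\kappa(\ln(1/u_0))v$.

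The conditional law given all of $\Omega_S=\prod_{i\in S}\Omega_i$ is the same.
Indeed, the reference measure is a product, and $\Lambda$ depends on $\Omega_S$ only through these paths.

Any estimate $\hat\xi_t$ made from the posts of $S$ is a function on $\Omega_S$.
For the bounded Lipschitz loss $\phi(y)=\min(y^2,K_0)$,
\begin{align*}
\tilde\E\big[\Lambda_t\,\phi(v^\top\xi_{H\kappa}(t)-\hat\xi_t)\big]
&\ge\tilde\E\big[\Lambda\,\phi(v^\top\xi^\infty_{H\kappa}(1)-\hat\xi_t)\big]-K_0\,\tilde\E(\Lambda-\Lambda_t)_+-o(1)\\
&\ge\E\,\phi\big(\mathcal N(0,\sigma^2)\big)-o(1).
\end{align*}
The last step uses dominated convergence and the fact that the mean of a normal law minimizes this loss.
Letting $K_0\to\infty$ gives the claimed bound $\sigma^2$.
\end{proof}

\subsection{Information flow}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:upper} and~\ref{lem:lower}, the residual $R_{H\kappa}(t)-\E[R_{H\kappa}(t)\mid\F^S_t]$ has covariance $\ell t(P_\kappa+o(1))$.
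Its $L^4$ norm is at most twice that of the error in Lemma~\ref{lem:upper}.

For $i\in S$ put $\bar f_i=\E[f_i\mid\F^S_t]$ and $\delta_i=f_i-\bar f_i$.
Equations~\eqref{eq:cov}, \eqref{eq:dens} and~\eqref{eq:small} give $\|\delta_i\|_4=O(t^{-1/2})$ and
\begin{equation}\label{eq:chi}
t\,\E\int\delta_i^2\,d\nu\to\sum_\kappa\theta_\kappa(CP_\kappa C^\top)_{ii}=2\Phi_i(S).
\end{equation}
Let $f=\prod_{i\in S_0}f_i$ and $\bar f=\E[f\mid\F^S_t]$.
All the factors $f_i,\bar f_i$ are bounded and equal to $1+O(t^{-c})$ in $L^4$.
Thus $f-\prod_i\bar f_i=\sum_i\delta_i+r$, with $\|r\|_2=O(t^{-1/2-c})$ and $\|r\|_4=O(t^{-1/2})$.
Subtracting the conditional mean gives the same expansion for $f-\bar f$.

By Taylor's theorem, the information in Eq.~\eqref{eq:step} is
\[
\E\int f\ln\frac f{\bar f}\,d\nu^{S_0}=\frac12\,\E\int\frac{(f-\bar f)^2}{f^*}\,d\nu^{S_0},
\]
where $f^*$ lies between $f$ and $\bar f$.
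It is bounded below and tends to $1$ in $L^2$, so replacing it by $1$ costs $o(1/t)$.
The $\delta_i$ are centered functions of different posts and hence orthogonal under $\nu^{S_0}$.
Equation~\eqref{eq:chi} now proves Eq.~\eqref{eq:step}.

The chain rule gives
\[
I(Y_i(t+1);\F^{S'}_t\mid\F^S_t)=I(Y_i(t+1);\F_t\mid\F^S_t)-I(Y_i(t+1);\F_t\mid\F^{S\cup S'}_t).
\]
Summing over $t$ proves Eq.~\eqref{eq:te}.
Finally, writing $\Ent$ for Shannon entropy, conditional independence of the posts gives
\[
\Ent(\F^S_T)=\sum_{t<T}\Big[\sum_{i\in S}\Ent(Y_i(t+1)\mid\F_t)+I(Y_S(t+1);\F_t\mid\F^S_t)\Big].
\]
The first term is additive over individuals and cancels in $I_T(S;S')$.
This proves Eq.~\eqref{eq:mi}.
\end{proof}

\subsection{Spectral form}

The role of topology is easier to see in the frequency domain.
Fix $\theta\in(0,1]$ and $\zeta=\frac12+\ii\omega$.
Let $a_i,a_i'$ be independent standard complex normal variables.
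For all but finitely many real $\omega$, define a field on the network by
\begin{equation}\label{eq:field}
\zeta X=\theta QX+\sqrt\theta\,a+\sqrt{1-\theta}\,a' .
\end{equation}
Let $\JJ_{\theta,\omega}(S;S')\ge0$ be the mutual information between $(X_S,a'_S)$ and $(X_{S'},a'_{S'})$.

\begin{theorem}\label{thm:spec}
In the model of Sec.~\ref{sec:model}, for disjoint detecting groups,
\begin{equation}\label{eq:spec}
\II(S;S')=\sum_{m=1}^\lambda w_m\Big[\sum_\mu\big(\theta_m\re\mu-\tfrac12\big)_+
+\frac1{4\pi}\int_{\mathbb R}\JJ_{\theta_m,\omega}(S;S')\,d\omega\Big].
\end{equation}
Here $\mu$ runs, with multiplicity, over the eigenvalues of $Q$ restricted to $\bar S\cap\bar S'$.
\end{theorem}

\begin{proof}
Fix $m$ and omit it from the notation.
By Eq.~\eqref{eq:ric},
\[
\begin{pmatrix}\Id&-P\\0&\Id\end{pmatrix}
\begin{pmatrix}A&\Id\\\theta C^\top C&-A^\top\end{pmatrix}
\begin{pmatrix}\Id&P\\0&\Id\end{pmatrix}
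=\begin{pmatrix}B&0\\\theta C^\top C&-B^\top\end{pmatrix}.
\]
Comparing characteristic polynomials at $\ii\omega$ gives
\begin{equation}\label{eq:fact}
\det\big[(\ii\omega-A)^*(\ii\omega-A)+\theta C^\top C\big]=|\det(\ii\omega-B)|^2 .
\end{equation}
Let $E=\zeta\Id-\theta Q_{\bar S\bar S}$, and let $\Sigma_0$ be diagonal with entries $\theta$ on $S$ and $1$ on $H$.
Given $a_S'$, the vector $X_{\bar S}$ has inverse covariance $E^*\Sigma_0^{-1}E$.
The $HH$ block of this matrix is the one in Eq.~\eqref{eq:fact}.
Jacobi's identity for complementary minors shows that
\[
h(S):=\ln\det\operatorname{Cov}(X_S,a'_S)=\ln\frac{\theta^{|S|}\,|\det(\ii\omega-B)|^2}{|\det E|^2}.
\]

For a real $n\times n$ matrix $E'$ with eigenvalues $\mu'$,
\[
\frac1{4\pi}\int_{\mathbb R}\ln\frac{|\det(\ii\omega-E')|^2}{\omega^{2n}}\,d\omega=\frac12\sum_{\mu'}|\re\mu'| .
\]
This follows by pairing conjugate eigenvalues and using $\int\ln(1+y^2/\omega^2)\,d\omega=2\pi|y|$ and $\int\ln|1-y^2/\omega^2|\,d\omega=0$.
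Apply it to $B$ and to $\theta Q_{\bar S\bar S}-\frac12\Id$.
The latter has trace $\tr A-|S|/2$, and $\theta\tr(CPC^\top)=\tr A-\tr B$.
Therefore
\[
\frac\theta2\tr(CPC^\top)=\frac{|S|}4+\sum_{\mu\in\operatorname{spec}Q_{\bar S\bar S}}\big(\theta\re\mu-\tfrac12\big)_+
+\frac1{4\pi}\int\Big[h(S)+|S|\ln\frac{\omega^2}\theta\Big]d\omega .
\]
Insert this into Eq.~\eqref{eq:mi}.
Terms proportional to group size cancel, and $h(S)+h(S')-h(S\cup S')=\JJ_{\theta,\omega}(S;S')$.
The sets $\bar S$ and $\bar S'$ are unions of strongly connected components, over which spectra add.
Only the eigenvalues of $\bar S\cap\bar S'$ remain.
\end{proof}

\section{The quoter model on networks}\label{sec:net}

We now treat the chain, fork and collider of Ref.~\onlinecite{bm}, and then networks of arbitrary size.
The assumptions of Sec.~\ref{sec:model} remain in force.

\subsection*{(i) Chains and trees of quoters}

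Consider an infinite, locally finite tree with root $o$.
The root writes only new content, and everyone else quotes their parent with probability $q\in(0,1)$.
Let $S_D$ be the set of individuals at depth $D$.
Only the first $D$ levels affect $\II(o;S_D)$.

We use Lyons' theorem on the branching number $\mathrm{br}$ of the tree~\cite{lyons}.
If edges at depth $k$ have resistance $\gamma^k$, the effective conductance from the root to infinity is positive for $\gamma<\mathrm{br}$ and zero for $\gamma>\mathrm{br}$.
When everyone has $b$ children, $\mathrm{br}=b$.

\begin{theorem}\label{thm:tree}
As $D\to\infty$, the coefficient $\II(o;S_D)$ tends to zero if $4q^2\,\mathrm{br}<1$ and stays bounded away from zero if $4q^2\,\mathrm{br}>1$.
On a chain,
\begin{equation}\label{eq:chain}
\lim_{D\to\infty}\II(o;S_D)=\frac1{2\pi}\sum_{m:\,\theta_mq>1/2}w_m\,(y_m-\arctan y_m),\qquad
y_m=\sqrt{4\theta_m^2q^2-1}.
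\end{equation}
This limit is positive exactly when $q>1/2$.
\end{theorem}

\begin{proof}
The network is acyclic, so only the integral in Eq.~\eqref{eq:spec} contributes.
Put $\gamma=(1+4\omega^2)/(4\theta^2q^2)$.
For $j$ at depth $n$, Eq.~\eqref{eq:field} shows that $(\zeta/\theta q)^n\,\zeta X_j$ equals $\zeta X_o$ plus independent increments along the path to $j$.
The variable $\zeta X_o$ has variance one, and an increment at depth $k$ has variance $\gamma^k$.
Revealing $a'_{S_D}$ multiplies the variances at depth $D$ by $\theta$.

For Gaussian measurements of a common quantity, variances add in series and inverse variances add in parallel.
Thus $\JJ_{\theta,\omega}=\ln(1+\mathcal C_D)$, where $\mathcal C_D$ is the conductance from $o$ to $S_D$ with these variances as resistances.
The factor at depth $D$ increases the conductance by at most a factor $1/\theta$.
Also $\mathcal C_D\le\deg(o)/(\theta\gamma)$, which is integrable in $\omega$.

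If $4q^2\mathrm{br}<1$, then $\gamma>\mathrm{br}$ for all $\theta$ and $\omega$, and dominated convergence gives the limit zero.
If $4q^2\mathrm{br}>1$, then $\gamma<\mathrm{br}$ for $\theta=1$ and $\omega$ near zero, and Fatou's lemma gives a positive lower limit.

On a chain, $\mathcal C_D^{-1}=\sum_{k=1}^{D-1}\gamma^k+\theta\gamma^D$, so $\JJ_{\theta,\omega}\to(\ln\gamma^{-1})_+$.
Integrating by parts over $|\omega|<y_m/2$ gives Eq.~\eqref{eq:chain}.
\end{proof}

Above the threshold, the last member of an arbitrarily long chain shares information with the source at a rate that does not vanish with the length of the chain.
Single words are transmitted first, and patterns of span $m$ join when $q$ passes $1/(2\theta_m)$.
The simulations of Ref.~\onlinecite{bm} also show fast attenuation for $q\le1/2$.
They measure cross-entropy at finite $T$, so the agreement is only suggestive.

\subsection*{(ii) Fork \& (iii) Collider}

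When $Q_{HH}=0$, the solution of Eq.~\eqref{eq:ric} is $P_m=2\big(\Id+\sqrt{\Id+4\theta_mC^\top C}\big)^{-1}$.
Put
\[
\Psi(y)=\frac14\sum_mw_m\big(\sqrt{1+4\theta_my}-1\big).
\]
In the fork, B and C quote A with probabilities $q_{\rm B}$ and $q_{\rm C}$.
Equation~\eqref{eq:mi} gives
\[
\II(\mathrm A;\mathrm C)=\Psi(q_{\rm C}^2),\qquad
\II(\mathrm B;\mathrm C)=\Psi(q_{\rm B}^2)+\Psi(q_{\rm C}^2)-\Psi(q_{\rm B}^2+q_{\rm C}^2).
\]
For weak quoting the true link is of second order and the spurious link is of fourth order.
In the collider, C quotes A and B with probabilities $q_{\rm A}$ and $q_{\rm B}$, and
\[
\II(\mathrm A;\mathrm C)=\Psi(q_{\rm A}^2+q_{\rm B}^2)-\Psi(q_{\rm B}^2).
\]
Since $\Psi$ is strictly concave, a second source reduces the information shared with the first.

The same solution gives the causation entropy on every network, with no exceptional weights.
The group $\V\setminus\{j\}$ is always detecting because $q_{jj}=0$, so Eq.~\eqref{eq:te} yields
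\begin{equation}\label{eq:cause}
\lim_{T\to\infty}\frac{\TE_T(j\to i\mid\V\setminus\{j\})}{\ln T}
=q_{ij}^2\sum_m\frac{w_m\theta_m}{1+\sqrt{1+4\theta_m\sum_kq_{kj}^2}} .
\end{equation}
This is positive exactly on the true links.
On a $k$-regular graph with weights $q/k$ it is asymptotic to $(\E z^L-1)\,q^2/(2\ell k^2)$ as $k\to\infty$.
The direct flow per link thus falls with density, as the flow measured by cross-entropy does in simulations~\cite{bm,pond}.

\subsection*{(iv) Large networks}

Distances below are measured in the graph with edge directions ignored.

\begin{theorem}\label{thm:range}
(a) Suppose that the Euclidean operator norms satisfy $\|Q^n\|\le br^n$ for all $n\ge0$, where $r<1/2$.
If $S$ and $S'$ are at distance $D\ge1$, then
\[
\II(S;S')\le K|S|\,(D+1)^2(2r)^{2D},
\]
where $K$ depends only on $b$, $r$, $z$ and $\lambda$.

(b) Suppose that the network is strongly connected and $\rho=\rho(Q)>1/2$.
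Then for all $i\ne j$, whether or not they are detecting,
\[
\liminf_{T\to\infty}\frac{I_T(i;j)}{\ln T}\ge(z-1)\Big(\rho-\frac12\Big).
\]
\end{theorem}

On a connected undirected graph with degrees $k_i$, the usual choice is $q_{ij}=q/k_i$ for neighbors~\cite{pond}.
Then $\rho=q$, and conjugating $Q$ by $\operatorname{diag}(\sqrt{k_i})$ makes it symmetric.
For $q<1/2$, part (a) applies with $r=q$ and $b=\sqrt{k_{\max}/k_{\min}}$.
For $q>1/2$, part (b) applies.
The threshold is therefore $1/2$ on every such graph.

\begin{proof}[Proof of (a)]
Since $\rho(Q)<1/2$, Eq.~\eqref{eq:spec} holds and has no eigenvalue terms.
Put $Z=a+\sqrt\theta\,QX$ in Eq.~\eqref{eq:field}.
Then $\zeta X=\sqrt\theta Z+\sqrt{1-\theta}\,a'$, so $(Z_i,a_i')$ and $(X_i,a_i')$ determine each other.
Furthermore,
\[
\begin{pmatrix}Z\\a'\end{pmatrix}=(\Id-\mathcal Q/\zeta)^{-1}\begin{pmatrix}a\\a'\end{pmatrix},\qquad
\mathcal Q=\begin{pmatrix}\theta Q&\sqrt{\theta(1-\theta)}\,Q\\0&0\end{pmatrix},
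\]
and $\|\mathcal Q^n\|\le br^n$.
The covariance of $(Z,a')$ is
\[
\Sigma=\sum_{n,n'\ge0}(\mathcal Q/\zeta)^n(\mathcal Q^\top/\bar\zeta)^{n'} .
\]
It satisfies $\|\Sigma\|\le b^2/(1-2r)^2$ and $\|\Sigma^{-1}\|\le(1+b)^2$.
Only terms with $n+n'\ge D$ contribute to its $(S,S')$ block, so $\|\Sigma_{SS'}\|\le K(D+1)(r/|\zeta|)^D$.

Now $\JJ_{\theta,\omega}=-\sum_k\ln(1-\sigma_k^2)$, where the sum runs over at most $2|S|$ canonical correlations.
They obey $\sigma_k\le\|\Sigma^{-1}\|\|\Sigma_{SS'}\|$ and $1-\sigma_k^2\ge(\|\Sigma\|\|\Sigma^{-1}\|)^{-1}$.
Hence
\[
\JJ_{\theta,\omega}\le\frac{K|S|(D+1)^2(2r)^{2D}}{1+4\omega^2},
\]
and integration gives the bound.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\pi$ be a left Perron vector of $Q$.
Let $\eta(t)\in\mathbb R^{z-1}$ have coordinates $\pi^\top R_\kappa(t)/\sqrt t$, where $\kappa$ runs over the patterns of span one.
We show that each text nearly determines the integer part $\lfloor\eta(t)\rfloor$, and that this integer part has large entropy.
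For span one we have $\Gamma=U$, so Eq.~\eqref{eq:obs} reads
\begin{equation}\label{eq:lin}
R_\kappa(t+1)=(\Id+Q/t)R_\kappa(t)+M'_\kappa(t+1)+O(\varepsilon(t)).
\end{equation}

Let $\mathbf e_i$ be the $i$th unit vector, and let $\mathsf O$ have rows $\mathbf e_i^\top,\mathbf e_i^\top Q,\dots,\mathbf e_i^\top Q^{n-1}$, a maximal independent list.
The Perron projection is a polynomial in $Q$, and its $i$th row is a positive multiple of $\pi^\top$.
So $\pi^\top$ lies in the row space of $\mathsf O$.
We have $\mathsf OQ=Q'\mathsf O$ for a companion matrix $Q'$, and the pair $(Q',\mathbf e_1^\top)$ is observable.
By pole placement~\cite{ks}, choose $G$ so that all eigenvalues of $Q'-G\mathbf e_1^\top$ have negative real part.
The recursion
\[
\hat y(t+1)=\hat y(t)+\frac1t\big[Q'\hat y(t)+G\,(R_{i\kappa}(t)-\hat y_1(t))\big]
\]
uses only the text of $i$.
The error $\mathsf OR_\kappa-\hat y$ obeys Eq.~\eqref{eq:lin} with matrix $Q'-G\mathbf e_1^\top$ and noise $\mathsf OM'_\kappa$.
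As in Lemma~\ref{lem:upper}, it is $O(\sqrt t)$ in $L^2$.

Thus $\eta(t)$ can be estimated from $\F_t^i$ with bounded mean square error.
An integer vector with bounded second moment has bounded entropy, so $\Ent(\lfloor\eta(t)\rfloor\mid\F^i_t)\le K$.
The same holds for $j$.
With $h(t)=\Ent(\lfloor\eta(t)\rfloor)$, it follows that
\begin{equation}\label{eq:common}
I_T(i;j)\ge h(T)-2K .
\end{equation}

To bound $h$, take $t_0=\lfloor u_0t\rfloor$ with $u_0$ so small that $\alpha=u_0^{1/2-\rho}\ge2$.
Equations~\eqref{eq:lin} and~\eqref{eq:small} give $\eta(t)=\alpha_t\eta(t_0)+\Xi$, where $\alpha_t\to\alpha$ is deterministic and
\[
\Xi_\kappa=\frac1{\sqrt t}\sum_{s=t_0}^{t-1}(t/s)^\rho\,\pi^\top M'_\kappa(s+1)+o(1)\quad\text{in }L^2 .
\]
For span one, $M'(s+1)$ has conditional covariance $\ell\,\Id+O(|x(s)|+1/s)$.
By the martingale central limit theorem, the law of $\Xi$ given $\F_{t_0}$ converges in probability to $\mathcal N(0,\sigma^2(\alpha^2-1)\Id)$, where $\sigma^2=\ell|\pi|^2/(2\rho-1)$.
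The convergence is uniform over boxes because the limit has a density.

Consequently every conditional atom of $\lfloor\eta(t)\rfloor$ is at most $K\alpha^{-(z-1)}$ with probability tending to one.
Also, $\eta(t_0)-\eta(t)/\alpha_t$ has $L^2$ norm at most $K$ for large $t$.
These constants do not depend on $u_0$.
For all large $t$ we obtain
\begin{align*}
h(t)&\ge h(t_0)+\Ent\big(\lfloor\eta(t)\rfloor\mid\F_{t_0}\big)-\Ent\big(\lfloor\eta(t_0)\rfloor\mid\lfloor\eta(t)\rfloor\big)\\
&\ge h(t_0)+(z-1)\ln\alpha-K .
\end{align*}
Iterating gives $\liminf_Th(T)/\ln T\ge(z-1)(\rho-\frac12)-K/\ln(1/u_0)$.
Let $u_0\to0$ and use Eq.~\eqref{eq:common}.
\end{proof}

For two detecting individuals, Eqs.~\eqref{eq:te} and~\eqref{eq:mi} show that the coefficients of their two pairwise transfer entropies add up to $\II(i;j)$.
In case (b), pairwise transfer entropy therefore registers a flow between them that is bounded below regardless of their distance.
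By Eq.~\eqref{eq:spec}, each further eigenvalue with real part above $1/2$ raises this lower bound.
Weakly coupled communities with heavy internal quoting supply such eigenvalues.

\section{Discussion}\label{sec:disc}

Under the assumptions of Sec.~\ref{sec:model}, the questions behind the quoter model now have exact answers for long texts.
For detecting groups, topology determines the flow through Eq.~\eqref{eq:ric}, and the vocabulary enters only through its size.
Conditioning on all other texts separates true from spurious links on every network.
Pairwise information is local under weak quoting and has unlimited range under strong quoting.
The flow per post in Theorem~\ref{thm:main} is of order at most $1/t$, so none of this structure appears in a limiting rate per word.

The results have limits.
We prove no rate of convergence, and we expect the asymptotic regime to begin only when phrases of length $\lambda$ have recurred many times.
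That requires far more text than the thousand-word simulations of Ref.~\onlinecite{bm} contain.
The theorems concern information itself and do not describe the match-length estimator at finite $T$.
Constant post lengths are covered, but Poisson lengths are covered only after truncation to $\{1,\dots,\lambda\}$.
For groups that are not detecting we have not determined the coefficient.

Two extensions seem most useful.
One is an infinite Zipf vocabulary, where rare phrases never become common and a different growth law should apply.
The other is a joint limit of distance and text length, which would give the speed at which information crosses a strongly quoting network.

\end{document}
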